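# POLYNOMIALS WITH AND WITHOUT A VALLEY FLOOR

Claude

*Autonomous unpublished manuscript*

Valley following methods trace a gradient extremal, a set of points at which the gradient vanishes or is an eigenvector of the Hessian. We ask whether every real polynomial of degree at most $d$ in $n$ variables has such a point. This is true for $n\le2$, for $d\le2$, and for $n=d=3$. It is false for $n\ge3$, $d\ge4$, and for $n\ge5$, $d\ge3$. Only cubics in four variables remain undecided. The failure can be stable: for each $\kappa\ge1$, some quintic in three variables has no gradient extremal in any Euclidean metric of condition number at most $\kappa$. On the other hand, every nonconstant smooth function on the whole of $\mathbb R^n$ has a local valley floor for an open set of metrics. For polynomials in two variables, a bound $|\lambda_1|\le\beta\lambda_2$ with $\lambda_2>0$ and fixed $\beta<1$ on the whole plane forces a streambed which meets almost every straight line.

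*Keywords:* Gradient extremal; Valley floor; Newton trajectory; Real polynomial

*Mathematics Subject Classifications 2020:* Primary 90C26, 58K05; Secondary 14P10, 53A07

## 1. INTRODUCTION

A standard model for the floor of a valley consists of the points at which the gradient is shortest along a level. These points lie on a *gradient extremal* (GE) [1,8]. Quapp [11] proposed the tangent search concept (TASC) to follow the *streambed*, the GE of the smallest absolute eigenvalue of the Hessian. His analysis presupposes that there is a curve to follow, and a Note in his Section 3 warns that an unbounded level need not carry one. Indeed, $y+e^x$ has no GE at all. The test surfaces of [11], however, are polynomials. *Does every polynomial have a gradient extremal?*

Earlier results describe GEs near a nondegenerate stationary point [2,8,11], or on bounded domains and for generic polynomials [6]. Closest to our question are studies of the gradient at infinity [3,4,9]. They show that the infimum of the gradient norm on a level need not be attained. This leaves room for other constrained critical points, on the same level or on another one. We have not found the question itself in the literature.

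The answer is no. The quartic
$$x+x^2+y+x^3z$$
has no GE. We prove that no example has fewer variables, and that none in three variables has lower degree. In five variables a cubic suffices. We leave open whether there is a cubic example in four variables.

Section 2 fixes the definitions. Section 3 treats two variables, including the existence of the streambed under the domination of eigenvalues used in [11]. Section 4 gives the counterexamples, one of which survives tilts of the surface and changes of the metric. Section 5 settles cubics in three variables. In Section 6 we use Newton trajectories to show that no smooth function on $\mathbb R^n$ lacks a GE in *every* metric. An Example and a Conclusion follow.

## 2. GRADIENT EXTREMAL (GE) AND METRIC

Let $f:\mathbb R^n\to\mathbb R$ be smooth, with gradient $\mathbf g$, Hessian $\mathbf H$ and levels $L_c=\{f=c\}$. Put $\sigma=\frac12\|\mathbf g\|^2$, so that $\nabla\sigma=\mathbf{Hg}$. The eigenvalues of $\mathbf H$ are $\lambda_1\le\dots\le\lambda_n$. If $f$ is a polynomial of degree $d$, its leading form is $f_d$. We use standard facts on semialgebraic sets freely.

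**Definition** A *GE point* is a point at which
$$\mathbf{Hg}=\lambda\mathbf g\quad\text{for some }\lambda\in\mathbb R. \tag{1}$$
We say that $f$ *has a GE* if there is such a point. A *floor point* is a nonstationary local minimizer of $\sigma$ on its level. A *streambed point* is a point with $|\lambda_1|<\lambda_2$ and $\mathbf{Hg}=\lambda_1\mathbf g$.

Stationary points of $f$ count as GE points. So do floor points, by the multiplier rule, and critical points of $\sigma$, with $\lambda=0$.

**Definition** A *metric* is a constant, symmetric, positive definite matrix $\mathbf M$. In this metric, $\sigma$ and Eq. (1) are replaced by
$$\sigma_{\mathbf M}=\tfrac12\mathbf g^T\mathbf M^{-1}\mathbf g,\qquad \mathbf{HM}^{-1}\mathbf g=\lambda\mathbf g. \tag{2}$$

This amounts to a linear change of coordinates. Diagonal matrices describe mass weighting. Unless a metric is mentioned, $\mathbf M=\mathbf I$.

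**PROPOSITION 2.1** *Every polynomial of degree at most two has a GE.*

*Proof* The function $\sigma$ is a nonnegative polynomial of degree at most two. Hence it attains its minimum. ■

An arbitrarily small quadratic term also produces a GE.

**PROPOSITION 2.2** *Let $f$ be a polynomial. For all but finitely many $\varepsilon$, the gradient norm of $f+\varepsilon\|\mathbf x\|^2$ attains its minimum on each nonempty level of this function.*

*Proof* It suffices that $\|\mathbf g+2\varepsilon\mathbf x\|\to\infty$ as $\|\mathbf x\|\to\infty$. If this fails, curve selection gives a semialgebraic arc with $\|\mathbf x(t)\|=t\to\infty$ and bounded speed on which $\mathbf g+2\varepsilon\mathbf x$ is bounded. On the arc $f+\varepsilon t^2=O(t)$. Thus $h=f/(1+\|\mathbf x\|^2)$ satisfies
$$h\to-\varepsilon,\qquad \nabla h=\frac{\mathbf g-2h\mathbf x}{1+t^2}=o(1/t).$$
By [9], a $C^1$ semialgebraic function on $\mathbb R^n$ has only finitely many limits along sequences with $\|\mathbf x\|\to\infty$ and $\|\mathbf x\|\,\|\nabla h\|\to0$. ■

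## 3. TWO VARIABLES

### The Valley Floor

The growth of the gradient along the levels of a complex polynomial in two variables is described in [4]. Our first theorem is close to that description. We give a direct real proof.

**THEOREM 3.1** *Let $f$ be a nonconstant polynomial in two variables. For all but finitely many $c$, the function $\sigma$ attains a positive minimum on every component of $L_c$. In particular, $f$ has floor points.*

*Proof* We discard the finitely many critical values. If $f$ is a polynomial in one linear form, then $\sigma$ is constant on each component of a level. Assume that $f$ is not of this kind.

Let $Z$ be the set of $c$ for which $\mathbf g$ is bounded on an unbounded subset of $L_c$. It suffices to show that $Z$ is finite. Otherwise the semialgebraic set $Z$ has positive measure. After a rotation,
$$f=a_0y^d+a_1(x)y^{d-1}+\dots+a_d(x),\qquad a_0\ne0,\quad \deg a_j\le j.$$
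For $c\in Z$ and a large integer $K>|c|$, the projection of $L_c\cap\{\|\mathbf g\|\le K\}$ to the $x$-axis is unbounded and semialgebraic. Enlarging $K$, it contains $[K,\infty)$ or $(-\infty,-K]$. One $K$ and one half-line, say $[K,\infty)$, therefore serve a set of levels of measure $\mu>0$.

Fix $x\ge K$. The image of $\{y:|f|\le K,\ |f_y|\le K\}$ under $f(x,\cdot)$ has measure at least $\mu$. So this set has measure at least $\mu/K$. The larger set $\{y:|f|\le K\}$ has at most $d$ components. Hence it contains an interval $[\eta(x),\eta(x)+\mu/(Kd)]$.

All norms on polynomials of degree at most $d$ are equivalent. So the coefficients of $t\mapsto f(x,\eta(x)+t)$ are bounded for $x\ge K$. The coefficient of $t^{d-1}$ shows that $\eta-\ell$ is bounded, where $\ell=-a_1/(da_0)$ is affine. The coefficients of $t\mapsto f(x,\ell(x)+t)$ are then bounded too. Being polynomials in $x$, they are constant. Thus $f$ is a polynomial in $y-\ell(x)$, a contradiction. ■

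### The Streambed

The analysis of TASC in [11] rests on a domination of eigenvalues. We take it in the global form
$$\lambda_2>0,\qquad |\lambda_1|\le\beta\lambda_2\quad\text{everywhere, with a fixed }\beta<1. \tag{3}$$
The function $y+e^x$ fulfils (3) with $\beta=0$, and it has no GE. Polynomials in two variables cannot behave in this way.

**THEOREM 3.2** *Let a polynomial $f$ fulfil* (3) *on $\mathbb R^2$. Then, apart from finitely many directions, every straight line contains a streambed point.*

*Proof* Put $W=f_{xx}-f_{yy}+2if_{xy}$. Then $W=(\lambda_2-\lambda_1)e^{2i\theta}$, where $\theta$ is continuous on $\mathbb R^2$ and $\mathbf e_2=(\cos\theta,\sin\theta)^T$ is an eigenvector for $\lambda_2$. We look for a zero of $\mathbf g^T\mathbf e_2$. In the spectral norm, (3) gives
$$\operatorname{tr}\mathbf H\ge(1-\beta)\|\mathbf H\|,\qquad |W|\ge(1-\beta)\|\mathbf H\|. \tag{4}$$
These inequalities survive translations, dilations, positive factors and limits. So they hold for the Hessian $\mathbf H_d$ of $f_d$. Its trace is a nonzero, nonnegative form, hence $d$ is even.

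**Part (i)** selects the directions. Call a unit vector $\mathbf e$ *admissible* if $\mathbf H_d(\mathbf e)\ne0$ and $\mathbf e$ is not orthogonal to the upper eigenvector of $\mathbf H_d(\mathbf e)$. Euler's identity reads
$$\mathbf H_d(\mathbf e)\mathbf e=(d-1)\nabla f_d(\mathbf e). \tag{5}$$
So an inadmissible $\mathbf e$ is a critical point of $f_d$ on the unit circle. There are finitely many of these, unless $f_d=k\|\mathbf x\|^d$. In that case (4) gives $k>0$ and $d>2$, and every $\mathbf e$ is admissible.

Rotate an admissible direction to $\mathbf e=(1,0)^T$. Then $W(\cdot,y)$ has degree $d-2$, a constant leading coefficient, and no real root. Let $N$ be the number of its roots above the real axis minus the number below. It does not depend on $y$. Along a horizontal line, $2\theta$ changes by $\pi N$.

Suppose that $N=0$. Then $\mathbf e_2$ has the same limit for $x\to\pm\infty$. By (5) and admissibility, $\mathbf g^T\mathbf e_2/x^{d-1}$ has the same nonzero limit at both ends. As $d-1$ is odd, $\mathbf g^T\mathbf e_2$ changes sign. It remains to prove $N=0$.

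**Part (ii)** sorts the roots. For $y\to+\infty$, and for $y\to-\infty$, the roots $x_j(y)$ are Puiseux series. The limits $m_j=\lim x_j/y=\lim x_j'$ are the roots of the leading form of $W$ at $y=1$. They are the same at both ends. Thus the roots with nonreal $m_j$ contribute some $N_0$ to $N$ at one end, and $-N_0$ at the other. We show that the remaining roots contribute zero at each end. Then $N=N_0=-N_0=0$.

The remaining roots have $\delta_j:=|\operatorname{Im}x_j|=o(|y|)$. Call $j$ and $l$ equivalent if $x_l-x_j=O(\delta_j)$ and $\delta_l/\delta_j$ has a finite nonzero limit. It suffices to show that each class has equally many roots above and below the real axis.

**Part (iii)** magnifies the class of $j$. Consider the polynomial
$$(X,Y)\mapsto f(\operatorname{Re}x_j(y)+\delta_jX,\ y+\delta_jY).$$
Remove its affine part, and divide by the norm of the remaining coefficients. Along a sequence of $y$ tending to the end in question, this converges to a polynomial $G$. The Hessian of $G$ is not identically zero and fulfils (4). Hence its function $W_G$ is not identically zero.

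The rescaled roots are
$$\frac{x_l(y+\delta_jY)-\operatorname{Re}x_j(y)}{\delta_j}=\frac{x_l(y)-\operatorname{Re}x_j(y)}{\delta_j}+m_lY+o(1).$$
If the first term on the right tends to infinity, we divide the corresponding linear factor of $W$ by it, and the quotient tends to $-1$. Otherwise this term has a limit $\xi_l$, and $m_l$ equals the real number $m:=m_j$. Therefore
$$W_G(X,Y)=C\prod_l(X-mY-\xi_l),\qquad C\ne0.$$
The nonreal $\xi_l$ correspond exactly to the class of $j$, with the same signs of the imaginary parts.

By (4), the Hessian of $G$ is bounded on each line $X-mY=\text{const}$, and so it is constant there. The derivative of $G$ along these lines is thus affine. It follows that $G$ is the sum of a polynomial $\phi(X-mY)$ and a polynomial of degree at most two. Consequently,
$$W_G(X,0)=(1-im)^2(\phi''(X)+b),\qquad b\in\mathbb C.$$
The polynomial $\phi''$ is nonconstant, because $\xi_j$ is a root of $\phi''+b$. It is bounded below by (4), so it tends to $+\infty$ at both ends.

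If $b$ is real, the nonreal roots occur in conjugate pairs. If not, $\phi''+b$ stays on one side of the real axis, and its argument has total change zero. In both cases the class is balanced. ■

## 4. POLYNOMIALS WITHOUT GRADIENT EXTREMAL

### The Smallest Examples

Our constructions start from the idea of Broughton's polynomial $x+x^2y$ [3], whose gradient comes arbitrarily close to zero without vanishing. Its function $\sigma$ still has a critical point, at the origin. We remove this point, and we add a linear variable to force $\lambda=0$ in Eq. (1).

**THEOREM 4.1** *Neither the quartic*
$$F(x,y,z)=x+x^2+y+x^3z \tag{6}$$
*nor the cubic*
$$f(x,y,w,s,t)=t+xy+\tfrac12w^2+s(1+x+xw) \tag{7}$$
*has a GE.*

*Proof* For (6) we have $\mathbf g=(p,1,x^3)^T$ with $p=1+2x+3x^2z$, and
$$\mathbf{Hg}=\big((2+6xz)p+3x^5,\ 0,\ 3x^2p\big)^T.$$
The second row of Eq. (1) gives $\lambda=0$. If $x\ne0$, the third row gives $p=0$, and the first gives $3x^5=0$. If $x=0$, then $p=1$, and the first row gives $2=0$. Both cases are impossible.

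For (7) we have $f_t=1$, $f_y=x$, $f_w=w+xs$ and $f_s=1+x+xw$. The $t$-row of Eq. (1) gives $\lambda=0$, and the $y$-row then gives $f_x=0$. The rows of $s$, $w$ and $x$ become
$$xf_w=0,\qquad f_w+xf_s=0,\qquad x+sf_w+(1+w)f_s=0.$$
If $x\ne0$, the first two equations give $f_w=f_s=0$, and the third gives $x=0$. If $x=0$, the second gives $w=0$, and the third gives $1=0$. ■

*Note* Idle variables do not create GE points, so the examples extend to all higher dimensions. Nonstationary GE points are the points where a steepest descent line has zero curvature [12]. On these two surfaces, every descent line is therefore curved at every point.

### Stability

One might hope that a small tilt, or another choice of masses, brings a GE back. This is not so in general.

**THEOREM 4.2** *Let $\mathbf a=(a_1,a_2,a_3)^T$ with $a_2\ne0$. The quintic*
$$f=a_1x+a_2y+a_3z+x^2+x^4z \tag{8}$$
*has no GE in the metric $\mathbf M$ if and only if*
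$$(\mathbf M^{-1}\mathbf a)_1\ne0\qquad\text{and}\qquad a_3\ge a_2M_{23}/M_{22}. \tag{9}$$
*In particular, let $\kappa\ge1$ and let $\mathbf a$ be sufficiently near $(2\kappa^2,1,\kappa)^T$. Then there is no GE in any diagonal metric, nor in any metric of condition number at most $\kappa$.*

*Proof* We have $\mathbf g=(a_1+2x+4x^3z,\ a_2,\ a_3+x^4)^T$. Put $\mathbf v=\mathbf M^{-1}\mathbf g$. The second row of Eq. (2) gives $\lambda=0$. The other rows are
$$(2+12x^2z)v_1+4x^3v_3=0,\qquad 4x^3v_1=0.$$
For $x=0$ we have $\mathbf g=\mathbf a$, and the equations say $(\mathbf M^{-1}\mathbf a)_1=0$.

For $x\ne0$ they say $v_1=v_3=0$. This means that $\mathbf g$ is the second column of $\mathbf M$ multiplied by $a_2/M_{22}$. The first component can always be matched by the choice of $z$. The third can be matched with $x\ne0$ exactly if $a_3<a_2M_{23}/M_{22}$. This proves the criterion (9).

If the condition number is at most $\kappa$, then $|M_{ij}|\le\frac\kappa2M_{ii}$ for $i\ne j$. The same holds for $\mathbf N=\mathbf M^{-1}$. Diagonal metrics satisfy these bounds as well. For $\mathbf a=(2\kappa^2,1,\kappa)^T$ we obtain
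$$(\mathbf{Na})_1\ge\kappa^2N_{11},\qquad a_3-a_2M_{23}/M_{22}\ge\kappa/2.$$
The margins are uniform in $\mathbf M$, so (9) persists for nearby $\mathbf a$. ■

### Removing the Valleys of a Given Surface

The map $(x,y,z)\mapsto(x,F,z)$ has a polynomial inverse. So the next construction only adds idle variables to $\Phi$ and changes coordinates polynomially.

**PROPOSITION 4.3** *Let $\Phi$ be smooth on $\mathbb R^m$, and let $F$ be the quartic* (6). *The only GE points of*
$$f(\mathbf x_1,\dots,\mathbf x_m)=\Phi(F(\mathbf x_1),\dots,F(\mathbf x_m)),\qquad \mathbf x_i\in\mathbb R^3,$$
*are its stationary points.*

*Proof* We have $2\sigma=\sum_i(\partial_i\Phi)^2\|\nabla F(\mathbf x_i)\|^2$. At a nonstationary point, some $\partial_i\Phi$ is nonzero. By Theorem 4.1 we can move $\mathbf x_i$ within its level of $F$ so that $\|\nabla F\|^2$ changes at a nonzero rate. This keeps $f$ and all $\partial_j\Phi$ fixed, and changes $\sigma$ at a nonzero rate. So Eq. (1) fails. ■

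*Note* A lower bound for $f$ does not ensure a GE. The polynomial $\Phi=u^2+(u^2v-u-1)^2$ is positive. If $\Phi_v=0$, then either $u=0$ and $\Phi_u=2$, or $u\ne0$ and $\Phi_u=2u$. So $\Phi$ has no stationary point. We obtain a positive sum of two squares in six variables without a GE.

## 5. CUBICS IN THREE VARIABLES

We show that the degree of (6) cannot be lowered. All coordinates in this section are orthonormal.

**PROPOSITION 5.1** *If $f=y\,q(x)+\varphi(x,w)$ is a polynomial of degree at most three, then $\sigma$ has a critical point.*

*Proof* Put $\psi=\varphi_w$ and $S(x,w)=q^2+\psi^2$. Then
$$2\sigma=(yq'+\varphi_x)^2+S.$$
A critical point of $S$ with $q'\ne0$ gives one of $\sigma$: choose $y$ to annihilate the first square.

The function $\psi_w$ is affine. Suppose it vanishes on a line $w=kx+l$. There $S_w=0$, so a minimizer of the nonnegative polynomial $S$ on this line is a critical point of $S$. If there is no such line, then $\psi_w=\mu x+\nu$ with $(\mu,\nu)\ne(0,0)$.

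*Case $\deg q=1$.* Translate so that $q=\alpha x$. Only the second alternative needs attention. If $\nu\ne0$, take $x=0$ and solve $\psi=0$ for $w$. If $\nu=0$, take $x=0$ and solve $\psi_x=0$ for $w$. Either point is critical for $S$.

*Case $\deg q=2$.* Translate so that $q=\alpha x^2+q_0$. Let $h(w)=(\varphi_x^2+\psi^2)(0,w)$. On the plane $x=0$,
$$\sigma_y=0,\qquad 2\sigma_w=h',\qquad \sigma_x=\varphi_x(2\alpha y+\varphi_{xx})+\psi\psi_x.$$
We are done unless
$$\varphi_x(0,w)=0\ \text{ and }\ (\psi\psi_x)(0,w)\ne0\quad\text{whenever }h'(w)=0. \tag{10}$$
Assume (10), and let $w_0$ minimize $h$. Then $\psi_w(0,w_0)=0$.

If $\psi_w$ vanishes on a line $w=kx+w_0$, the derivative of $S$ along it is $2\psi\psi_x\ne0$ at $x=0$. The minimizer on the line then has $x\ne0$, so $q'\ne0$, and we are done. Otherwise $\psi_w=\mu x$ with $\mu\ne0$. Then $\psi_x(0,w)$ has a zero, at which $h'=2\varphi_x\psi_x+2\psi\psi_w=0$. This contradicts (10).

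*Case $q$ constant.* We need a critical point of $\|\nabla\varphi\|^2$. If the gradient of the cubic part of $\varphi$ vanishes only at the origin, this function is coercive. Otherwise a rotation gives
$$\varphi=aw^2+w\,r(x)+\varphi_0(x).$$
If $a=0$ and $r$ is nonconstant, the previous cases apply to $\varphi$, with $w$ in the role of $y$. If $a=0$ and $r$ is constant, $\|\nabla\varphi\|^2$ is a nonnegative polynomial in $x$ and has a minimum.

For $a\ne0$, put $P=2aw+r$ and $R=\varphi_0-r^2/(4a)$. In the variables $(x,P)$,
$$\|\nabla\varphi\|^2=P^2+\big(R'+Pr'/(2a)\big)^2.$$
If $\deg r=2$, then $R'$ is cubic, so this expression has a zero. Otherwise $r'$ is constant. The expression is then coercive or independent of $x$, and it attains its minimum. ■

**THEOREM 5.2** *Every polynomial of degree at most three in three variables has a GE.*

*Proof* Assume that $f$ has none. By Proposition 2.1 its degree is three, so all levels are nonempty. On no level does $\sigma$ attain its infimum. Hence each $L_c$ contains a sequence which tends to infinity with bounded gradient. We may assume that its direction converges to a unit vector $\mathbf e$. Then $\nabla f_3(\mathbf e)=0$. With $y$ along $\mathbf e$ and $X=(x,w)$,
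$$f=ay^2+y\,q(X)+\varphi(X),\qquad \deg q\le2.$$
Along the sequence, $y\to\infty$, $\|X\|=o(y)$, and
$$f_y=2ay+q,\qquad \nabla_Xf=y\nabla q+\nabla\varphi\qquad\text{are bounded.} \tag{11}$$
We distinguish cases by the rank of the Hessian of $q$.

**Rank two.** Let $X_0$ be the stationary point of $q$. By (11),
$$y\|X-X_0\|\le C(1+\|X-X_0\|^2).$$
Since $\|X\|=o(y)$, this gives $X-X_0=O(1/y)$. Then $a=0$ by (11), and $c=yq(X_0)+\varphi(X_0)+o(1)$. So $c=\varphi(X_0)$ is determined by $\mathbf e$.

Such an $\mathbf e$ is an isolated zero of $\nabla f_3$ on the sphere, because $X\mapsto\nabla_Xf_3(X,1)$ has an invertible derivative at zero. A semialgebraic set has finitely many isolated points. So this case concerns only finitely many $c$, and we choose another level.

**Rank zero.** Here $q$ is affine, and (11) gives $a=0$. After a rotation, Proposition 5.1 yields a GE, a contradiction.

**Rank one.** A motion of the $X$-plane gives $q=\alpha x^2+bw+q_0$ with $\alpha\ne0$. By Proposition 5.1, $(a,b)\ne(0,0)$. Since $f_y$ and $f_w=by+\varphi_w$ are bounded, $\|X\|\to\infty$. Boundedness of $f_x=2\alpha xy+\varphi_x$ gives $x=O(\|X\|^2/y)=o(\|X\|)$. Thus
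$$|w|\to\infty,\qquad x=o(w),\qquad w=o(y).$$
Let $c_3$ and $c_2$ be the coefficients of $w^3$ and $xw^2$ in $\varphi$. Then
$$\varphi_w=3c_3w^2+2c_2xw+O(|w|+x^2),\qquad \varphi_x=c_2w^2+o(w^2).$$

Suppose $c_3\ne0$. Then $b\ne0$ and $by\sim-3c_3w^2$, so $x$ is bounded. But now $f_y=2ay+bw+O(1)$ is unbounded.

Suppose $c_3=0$ and $c_2\ne0$. Then $2\alpha xy\sim-c_2w^2$. On a subsequence with bounded $x$ we would have $f_y=2ay+o(y)$ and $f_w=by+o(y)$, which is impossible. So $|x|\to\infty$. Hence $b\ne0$ and $by\sim-2c_2xw$. The two asymptotic relations give $bw\sim4\alpha x^2$. Therefore $q\sim\frac54bw$, and $f_y$ is again unbounded.

So $c_3=c_2=0$, and $x^2$ divides $f_3$. With $\mathbf v=(y,w)^T$ and a constant symmetric matrix $\mathbf B$,
$$f=\tfrac12\mathbf v^T\mathbf{Bv}+\mathbf v^T\mathbf r(x)+\varphi_0(x).$$
If $\mathbf B$ is singular, a rotation of $\mathbf v$ leads to Proposition 5.1. Otherwise put $\mathbf p=\nabla_{\mathbf v}f=\mathbf{Bv}+\mathbf r$. Then
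$$f=\tfrac12\mathbf p^T\mathbf B^{-1}\mathbf p+R(x)$$
with a polynomial $R$. Along the sequence, $f$ and $\mathbf p$ are bounded, hence so is $R(x)$. But $x$ is unbounded, since $\mathbf v$ is. So $R$ is constant, and the points with $\mathbf p=0$ are stationary. This is the final contradiction. ■

## 6. NEWTON TRAJECTORIES AND THE CHOICE OF THE METRIC

Theorem 4.2 excludes GEs for a large set of metrics. We show that one cannot exclude them for all metrics.

For $\mathbf g\ne0$, let $\mathbf P$ be the orthogonal projector onto $\mathbf g^\perp$. A Newton trajectory is a curve on which the direction of $\mathbf g$ is constant. Its tangent solves $\mathbf{PHv}=0$, and it meets a GE where this tangent is parallel to $\mathbf g$ [11, Proposition 3.5]. In the metric $\mathbf M$ the required tangent is $\mathbf M^{-1}\mathbf g$. This can be any vector $\mathbf v$ with $\mathbf g^T\mathbf v>0$. So we need a solution of $\mathbf{PHv}=0$ which points uphill.

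Let $f\in C^\infty(\mathbb R^n)$ be nonconstant, $n\ge2$. Let $\rho$ be the largest rank of $\mathbf{PHP}$ at nonstationary points, and let $U$ be the open set of nonstationary points where it is attained. On $U$, the spaces
$$K(\mathbf x)=\{\mathbf w\perp\mathbf g:\ \mathbf{PHw}=0\}$$
have dimension $n-1-\rho$ and depend smoothly on $\mathbf x$. They are the kernels of the second fundamental forms of the levels.

We use the completeness theorem for relative nullity [5,7]. *Let the second fundamental form of a complete smooth hypersurface in $\mathbb R^n$ have its maximal rank at $\mathbf x$, with kernel $K$. Then the affine space $\mathbf x+K$ lies in the hypersurface, and the normal and the kernel are constant along it.*

**PROPOSITION 6.1** *At every point of $U$, we have $\mathbf{Hw}=0$ for all $\mathbf w\in K$. Moreover, there is a vector $\mathbf v$ with $\mathbf{PHv}=0$ and $\mathbf g^T\mathbf v>0$.*

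*Proof* By Sard's theorem, the points on regular levels are dense in $U$. By continuity, it suffices to prove the first claim at such a point $\mathbf x$. Its level is a closed, hence complete, hypersurface. For $\mathbf w\in K(\mathbf x)$, the quoted theorem shows that the line $\mathbf x+s\mathbf w$ stays in $U$, and
$$\mathbf g(\mathbf x+s\mathbf w)=\gamma(s)\mathbf g(\mathbf x),\qquad \gamma(s)>0,\quad s\in\mathbb R.$$
On this line, $\mathbf{Hw}=\mu\mathbf g$ with $\mu=\gamma'/\gamma$.

Near any point of the line, extend $\mathbf w$ to a smooth section of $K$. The identities $\mathbf w^T\mathbf{Hw}=0$ and $\mathbf g^T\mathbf w=0$ hold on an open subset of $\mathbb R^n$. Differentiating them in an arbitrary direction $\mathbf u$, we find on the line
$$D^3f[\mathbf w,\mathbf w,\mathbf u]=-2\mu\,\mathbf g^TD_{\mathbf u}\mathbf w=2\mu\,\mathbf u^T\mathbf{Hw}=2\mu^2\,\mathbf g^T\mathbf u.$$
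Thus $\gamma''=2\gamma'^2/\gamma$, that is, $(1/\gamma)''=0$. A positive affine function on $\mathbb R$ is constant. (This last device is Massey's [10], who applied it to a curvature radius.) So $\mu=0$.

It follows that $\mathbf g$ is not in the range of $\mathbf{HP}$. Indeed, $\mathbf g=\mathbf{Hw}$ with $\mathbf w\perp\mathbf g$ would imply $\mathbf w\in K$, and then $\mathbf g=0$. Hence $\mathbf g$ is not orthogonal to $\ker\mathbf{PH}$. ■

**THEOREM 6.2** *Let $f\in C^\infty(\mathbb R^n)$ be nonconstant, $n\ge2$. There are a nonempty open set of metrics and a nonempty open interval $J$ such that, in each of these metrics, every level $L_c$ with $c\in J$ contains a floor point.*

*Proof* Take $\mathbf x_0\in U$, with gradient $\mathbf g_0$, projector $\mathbf P_0$, and $\mathbf v$ from Proposition 6.1. For $k>0$, define a metric by
$$\mathbf M^{-1}=\frac{\mathbf{vv}^T}{\mathbf g_0^T\mathbf v}+k\mathbf P_0.$$
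Then $\mathbf M^{-1}\mathbf g_0=\mathbf v$, so $\mathbf x_0$ is a critical point of $\sigma_{\mathbf M}$ on its level.

Choose a $(\rho+1)$-dimensional slice through $\mathbf x_0$ complementary to $K(\mathbf x_0)$. Give it coordinates $(c,u)$, where $c=f$ and $u\in\mathbb R^\rho$. Complete these to local coordinates of $\mathbb R^n$ by composing the flows of a local basis of $K$. These flows preserve $f$, and they preserve $\mathbf g$ by Proposition 6.1. So for every metric, $\sigma_{\mathbf M}$ depends only on $(c,u)$.

The term with $k$ adds the form $\xi\mapsto k\|\mathbf P_0\mathbf H(\mathbf x_0)\xi\|^2$ to the Hessian of $\sigma_{\mathbf M}$ with respect to $u$. This form is positive definite, since the $u$-directions are complementary to $K$ in $\mathbf g_0^\perp$. For large $k$ we therefore have a nondegenerate minimum in $u$. By the implicit function theorem it persists for all nearby $c$ and $\mathbf M$. If $\rho=0$, then $\sigma_{\mathbf M}$ is locally constant on the levels, and the claim is immediate. ■

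*Note* The theorem needs the whole space. On the half-plane $x>0$, the levels of $y/x$ are rays. Every $\sigma_{\mathbf M}$ is positive and homogeneous of degree $-2$ along them. This function has no GE in any metric.

## 7. EXAMPLE: TWO VALLEY FLOORS ESCAPE

Take $\mathbf M=\mathbf I$ in the family
$$f=x+x^2+y+\tau z+x^4z.$$
For $\tau=-\varepsilon^4<0$, the proof of Theorem 4.2 shows that the GE consists of exactly two straight lines,
$$x=\pm\varepsilon,\qquad z=\mp\frac{1\pm2\varepsilon}{4\varepsilon^3},\qquad y\in\mathbb R.$$
On both lines $\mathbf g=(0,1,0)^T$. Since $\|\mathbf g\|\ge1$ everywhere, each line minimizes $\sigma$ globally on every level.

As $\tau$ increases to zero, the two floors move off to opposite ends of the $z$-axis. For all $\tau\ge0$, no GE is left. The floors do not meet or bifurcate at any finite point before they vanish.

## 8. CONCLUSION

The table answers whether every real polynomial of degree at most $d$ in $n$ variables has a GE.

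| | $n\le2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| $d\le2$ | yes | yes | yes | yes |
| $d=3$ | yes | yes | open | no |
| $d\ge4$ | yes | no | no | no |

On the surfaces (6) and (7), the limiting equations of TASC, Eq. (19) of [11], have no solution. No choice of starting point or steplength can repair this. By Theorem 4.2, small tilts and mass weighting need not help either. A small quadratic term does give a polynomial a GE, and so does a suitable general metric.

Our polynomial counterexamples do not fulfil the domination (3). In two variables it guarantees a streambed. We do not know whether it does so for polynomials in more variables.
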